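# Learning Programs Characterizes NEXP, and Partial Kolmogorov Complexity Characterizes PSPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara (FOCS'22) proved NP-hardness of learning programs and of computing the time-bounded Kolmogorov complexity of a partial string. His reductions are sound even against programs with no time bound. We ask which languages reduce to these two problems when time is ignored altogether.

For total strings, it is known that one randomized query to an approximation of Kolmogorov complexity gives no more than statistical zero knowledge. We show that leaving some values unspecified changes the answer completely. A decidable language has an honest randomized many-one reduction to approximating the Kolmogorov complexity of a *partial string* if and only if it is in PSPACE. This holds for every additive error between $\omega(\log N)$ and $N^{1-\epsilon}$. It has such a reduction to approximating the size of the shortest program consistent with a *list of labeled examples* if and only if it is in NEXP. This holds even for a polynomial approximation factor, and even for weak learning.

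Our main technical contribution encodes a sum-check protocol with polynomially many rounds in a single random partial string.

## 1 Introduction

This paper determines the power of one randomized query to each of two compression problems. Throughout, a *reduction* is a randomized polynomial-time many-one reduction with error at most $1/3$. Reductions are *honest*: on inputs of length $n$, the object to be compressed has length $N\ge n^{\Omega(1)}$. Size parameters $s\ge 1$ are written in unary.

Kolmogorov complexity is uncomputable, but reductions can make little use of an approximation to it. Saks and Santhanam [SS22] showed that a decidable language that reduces to approximating $\mathrm K(x)$ within additive error $\omega(\log N)$ lies in $\mathsf{AM}\cap\mathsf{coAM}$, even if many nonadaptive queries are allowed. Allender, Hirahara, and Tirumala [AHT23] refined this to a characterization of $\mathsf{NISZK}$. Related barriers apply to time-bounded measures [HW16; GK24]. The known reductions from larger classes use adaptivity or much higher precision [ABKMR06; Hir20].

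Hirahara [Hir22] found that such barriers do not extend to *partial* functions. He proved NP-hardness of Ko's learning problem MINLT [Ko91] and of the partial-string problem $\mathrm{MINKT}^*$, and his No instances have no small program of any running time. Thus $\mathsf{NP}$ also reduces to the time-unbounded versions of both problems. Later work has studied larger approximation factors and connections to cryptography [HIR23; GK25; HN26], still with NP-hardness as the goal. But the time-unbounded problems are not in $\mathsf{NP}$, which raises the following question.

> Once a partial function has escaped the barrier for total strings, how far can it go?

We know of no earlier reduction to either problem from a class believed to exceed $\mathsf{AM}$. The next two subsections answer the question, first for lists of examples and then for partial strings.

### 1.1 Learning Programs

A *sample* $E$ is a list of $m$ examples $(x,b)\in\{0,1\}^\ell\times\{0,1\}$, and its length is $N=m(\ell+1)$. Let $\mathrm K_\delta(E)$ be the minimum size of a program that errs on at most $\delta m$ examples, and let $\mathrm K(E):=\mathrm K_0(E)$. Computing $\mathrm K(E)$ is MINLT without the time bound. The corresponding weak learning problem with factor $g$, denoted by $\mathrm{Learn}[g]$, has the following cases.

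**Yes:** $\mathrm K(E)\le s$.

**No:** $\mathrm K_{0.49}(E)>g(\ell)\cdot s+\log^2N$.

**Theorem 1.1.** *There is a constant $\alpha>0$ such that the following are equivalent for every decidable language $L$.*

1. *$L\in\mathsf{NEXP}$.*
2. *For some $\lambda(N)=\omega(\log N)$, the language $L$ reduces to distinguishing $\mathrm K(E)\le s$ from $\mathrm K(E)>s+\lambda(N)$.*
3. *$L$ reduces to $\mathrm{Learn}[\ell^\alpha]$.*

*Moreover, for $L\in\mathsf{NEXP}$ and any $\delta\in[0,1/2)$, the reduction outputs $m$ examples that satisfy the following with probability at least $0.99$, where $\mathrm H_2$ is binary entropy.*

**Yes:** $\mathrm K(E)\le 2\sqrt m+O(1)$.

**No:** $\mathrm K_\delta(E)>(1-\mathrm H_2(\delta))\,m-9$.

In the No case, the best consistent program is therefore no shorter than a table of the labels, up to an additive constant.

The factor in Theorem 1.1 is optimal up to a polynomial, unless $\mathsf{NEXP}=\mathsf{SZK}$. Indeed, the decidable languages that reduce to $\mathrm{Learn}[400\ell]$ are exactly those in $\mathsf{SZK}$. We prove this in Appendix A by adapting known ideas [ABX08; HN26]. It complements the observation of [Hir22] that NP-hardness with a factor linear in the example length would exclude Heuristica.

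### 1.2 Partial Strings

For $X\in\{0,1,*\}^N$, let $\mathrm K^*(X)$ be the minimum of $\mathrm K(y)$ over all $y\in\{0,1\}^N$ that agree with $X$ outside its stars. A partial string is essentially a sample whose examples have logarithmic length. In [Hir22], the hardness of partial strings is obtained by shortening the examples of the learning reduction, which might suggest that the two problems have the same power. They do not, unless $\mathsf{NEXP}=\mathsf{PSPACE}$.

**Theorem 1.2.** *For every constant $\epsilon\in(0,1)$ and every decidable language $L$, the following are equivalent.*

1. *$L\in\mathsf{PSPACE}$.*
2. *For some $\lambda(N)=\omega(\log N)$, the language $L$ reduces to distinguishing $\mathrm K^*(X)\le s$ from $\mathrm K^*(X)>s+\lambda(N)$.*
3. *$L$ reduces to distinguishing $\mathrm K^*(X)\le s$ from $\mathrm K^*(X)>s+N^{1-\epsilon}$.*

The programs in our Yes cases are not efficient, so the two theorems do not improve the hardness of MINLT or $\mathrm{MINKT}^*$ themselves. They do give completeness results for related decidable problems, and they separate lossy from lossless compression of total strings unless $\mathsf{PSPACE}=\mathsf{AM}$.

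**Corollary 1.3.**

1. *$\mathrm{MINKT}^*$ for programs with a QBF oracle is $\mathsf{PSPACE}$-complete under randomized many-one reductions, even with additive error $N^{1-\epsilon}$.*
2. *Let $\mathrm{Kt}(E)$ be the minimum of $|M|+\log t$ over $t$-time programs $M$ consistent with $E$. Deciding whether $\mathrm{Kt}(E)\le s$ is $\mathsf{EXP}$-complete under randomized many-one reductions, even with the gap $O(\sqrt m)$ versus $m-9$.*
3. *For a total string $x$, let $\mathrm K_\delta(x)$ be the minimum of $\mathrm K(y)$ over strings $y$ within Hamming distance $\delta|x|$ of $x$. A decidable language reduces to approximating $\mathrm K_\delta(x)$ within additive error $|x|^{1/5}$, given $(x,\delta)$, if and only if it is in $\mathsf{PSPACE}$.*
4. *If $\mathrm{Learn}[\ell^\alpha]$ reduces to approximating $\mathrm K^*$ within additive error $\omega(\log N)$, then $\mathsf{NEXP}=\mathsf{PSPACE}$.*

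## 2 An Overview of Our Proofs

### 2.1 PSPACE-Hardness of Partial Strings

The reduction concatenates $T$ independent partial strings, called *items*, drawn from a distribution $\mu$. We design $\mu$ so that any total string is consistent with items of total probability at most $1/\Lambda$, for a known number $\Lambda$. In the Yes case, $\Lambda$ total strings partition the items perfectly, so $T\log\Lambda$ bits essentially suffice. In the No case, each item costs an extra $1/\mathrm{poly}(n)$ bits on average.

We lay out all executions of a sum-check protocol [LFKN92; Sha92; She92] on a butterfly network of exponential width. A useful total string names one gate and one message of the prover at that gate. It thereby claims a value for each incident wire. The gate that reads a wire covers the items that agree with its claim, and the gate that writes the wire covers the items that *disagree* with its claim. The two gates partition the items of the wire exactly when their claims coincide.

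The point of this complementation is that $\mu$ does not depend on the value of the wire. The reduction can thus sample items without knowing the prover's messages.

For soundness, we perturb the weights of the items according to the true values of the wires. Only the analysis needs these values. The perturbation does not raise the maximum weight of a consistent set, but it does raise the expected logarithm of the weight of an item. A counting argument then gives the lower bound.

The quantity behind this argument is Körner's graph entropy, and the perturbed weights are a dual solution in the sense of [CKLMS90]. Replacing interaction by local consistency conditions is familiar from no-signaling proofs [IKM09]. Here the conditions must be enforced by description length alone.

### 2.2 NEXP-Hardness of Learning Programs

A program on long examples can act as an exponentially long PCP proof. A sample is then a list of queries with one accepting pattern of answers, and the program pays only for the verifier's *free bits*. This resembles the covering view of PCPs due to Feige and Kilian [FK98].

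We use the graph test of Samorodnitsky and Trevisan [ST00], which has $2k$ free bits and $k^2$ checks, with the analysis of Håstad and Wigderson [HåW03] and Håstad's noise [Hås01]. We need soundness about $2^{-k^2}$ for polynomially large $k$, so a long code of the whole outer game would be too large. Khot [Kho01] handles a similar difficulty with Hadamard codes. We use a direct sum of small long codes, in the manner of Chan [Cha16].

### 2.3 Upper Bounds

Both upper bounds use the first-counterexample argument of [HW16; SS22]. A reduction has compressible outputs essentially when a short list of hypotheses fits most of them. For samples, such a list can be guessed in $\mathsf{NEXP}$. For partial strings there are only singly exponentially many hypotheses, so we can solve a fractional covering problem in $\mathsf{PSPACE}$. Ito [Ito10] uses parallel linear programming in a similar way.

## 3 Open Problems

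**The threshold for learning.** Does $\mathsf{NEXP}$ reduce to $\mathrm{Learn}[\ell^{1-\epsilon}]$ for every $\epsilon>0$? Can $2\sqrt m$ in Theorem 1.1 be lowered to $m^\epsilon$?

**Multiplicative gaps for partial strings.** The gap in Theorem 1.2 is additive. Which languages reduce to approximating $\mathrm K^*$ within a factor of $2$, when $s\ge n^{\Omega(1)}$? Among decidable languages, the class contains $\mathsf{NP}$ by [Hir22] and is contained in $\mathsf{PSPACE}$ by Theorem 1.2.

**Organization.** Section 4 collects the tools. Sections 5 and 6 give the two reductions. Section 7 proves the upper bounds and Corollary 1.3.

## 4 Preliminaries

### 4.1 Kolmogorov Complexity

Programs are binary strings run on a fixed efficient universal machine, and $\mathrm K(y)$ is the minimum size of a program that prints $y$. There are fewer than $2^{s+1}$ programs of size at most $s$. A program that fails to output a bit on an example errs on that example. The input of a reduction is denoted by $z$, and $n:=|z|$ is assumed to be sufficiently large.

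### 4.2 Proof Systems

We use Shen's protocol in the following form.

**Lemma 4.1** ([Sha92; She92])**.** *Let $L\in\mathsf{PSPACE}$. From $z$ one can compute in polynomial time a power of two $k$, with $n\le k\le\mathrm{poly}(n)$, such that the following holds for the field $\mathbb F$ of size $Q:=8k$. There are functions $P_i\colon\mathbb F^i\to\mathbb F$ for $0\le i<k$ such that:*

1. *$P_0=1$ if $z\in L$, and $P_0=0$ otherwise.*
2. *$P_{k-1}$ is computable in polynomial time, given $z$.*
3. *For $i<k-1$ and $u\in\mathbb F^i$, the function $P_{i+1}(u,\cdot)$ is a polynomial of degree at most $3$, and $P_i(u)=\mathrm{Op}_{i,u}(P_{i+1}(u,\cdot))$. Here $\mathrm{Op}$ is computable in polynomial time, given $z$.*

*In particular, every $P_i$ is computable in polynomial space.*

*Proof.* Reduce $z$ to a quantified CNF formula. For each variable $x$, replace its occurrences by fresh innermost existential variables $x_1,\dots,x_r$, and add the implications $x\to x_1\to\cdots\to x_r\to x$. Each variable now occurs at most three times, so the arithmetization $f$ of the matrix has individual degree at most $3$.

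Write the truth value as $O_0O_1\cdots O_{t-1}f$, where each quantifier is followed by the linearization operators of all variables quantified so far. Each $f_i:=O_i\cdots O_{t-1}f$ has individual degree at most $3$. Let $P_i(u_0,\dots,u_{i-1})$ be the value of $f_i$ when each free variable $x$ is set to $u_j$, for the last $j<i$ such that $O_j$ acts on $x$.

Then $\mathrm{Op}_{i,u}(p)$ is $p(0)p(1)$ for a universal quantifier and $1-(1-p(0))(1-p(1))$ for an existential one. For the linearization of a variable whose current value is $\xi$, it is $(1-\xi)p(0)+\xi p(1)$. Finally, pad with rounds in which $P_{i+1}(u,r):=P_i(u)$ and $\mathrm{Op}_{i,u}(p):=p(0)$. □

In a *projection game*, a verifier samples questions $(u,v)$, which determine a map $\pi$. Two provers see $u$ and $v$, respectively, and answer $a_u$ and $a_v$. They win if $\pi(a_v)=a_u$. The next lemma is the clause–variable game of the PCP theorem for $\mathsf{NEXP}$, combined with parallel repetition.

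**Lemma 4.2** ([BFL91; ALMSS98; Raz98])**.** *There is a constant $c>0$ such that every $L\in\mathsf{NEXP}$ has a projection game with maps $\pi\colon[7]\to[2]$, samplable in polynomial time from $z$, with the following properties.*

1. *If $z\in L$, some strategy wins with probability $1$. If $L\in\mathsf{EXP}$, such a strategy is computable in time $2^{\mathrm{poly}(n)}$.*
2. *If $z\notin L$, then for every $t$, the $t$-fold repetition has value at most $2^{-ct}$.*

### 4.3 Covering Programs

A *covering program* minimizes $c^\top x$ subject to $Ax\ge\mathbf 1$ and $x\ge0$, where $A$ and $c$ are nonnegative. Its optimum can be approximated within any fixed factor greater than $1$ in $\mathsf{NC}$ [LN93], and hence in polylogarithmic space [Bor77]. Scaling up gives the following.

**Lemma 4.3.** *The optimum of a feasible covering program of size $2^{\mathrm{poly}(n)}$, whose entries are computable in time $\mathrm{poly}(n)$, can be approximated within a factor of $1.05$ in space $\mathrm{poly}(n)$.*

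## 5 PSPACE-Hardness of Partial Kolmogorov Complexity

**Theorem 5.1.** *For every $L\in\mathsf{PSPACE}$ and $\epsilon\in(0,1)$, there is a reduction that outputs $(X,s)$ with the following properties.*

**Completeness:** *If $z\in L$, then $\mathrm K^*(X)\le s$ with probability $1$. This is witnessed by a polynomial-space program.*

**Soundness:** *If $z\notin L$, then $\mathrm K^*(X)>s+N^{1-\epsilon}$ with probability $1-o(1)$. This holds relative to any fixed oracle.*

Fix $k$, $\mathbb F$, $Q$ and $P_0,\dots,P_{k-1}$ as in Lemma 4.1.

### 5.1 The Network

A *gate* is a pair $g=(i,w)$ with $i\in\{0,\dots,k-1\}$ and $w=(w_0,\dots,w_{k-1})\in\mathbb F^k$. There are $G:=kQ^k$ gates. A gate is *inner* if $i<k-1$, and *last* otherwise. Its true value is $P_i(w_{<i})$.

A *wire* is a triple $\omega=(i,w,w')$ such that $w_j=w'_j$ for all $j\ne i$. It is an *input wire* of $(i,w)$ and an *output wire* of $(i+1\bmod k,\,w')$. Its true value $t(\omega)$ is the true value of the latter gate. Every gate has $Q$ input wires and $Q$ output wires. The network wraps around, so the input wires of a last gate have true value $P_0$.

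Let $\Sigma$ be the set of univariate polynomials over $\mathbb F$ of degree at most $3$, and let $\sigma:=|\Sigma|=Q^4$. A *label* $p\in\Sigma$ at a gate $g=(i,w)$ makes a *claim* $c_{g,p}(\omega)\in\mathbb F$ about each incident wire.

- If $g$ is inner, the claim is $p(w'_i)$ for the input wire $(i,w,w')$, and $\mathrm{Op}_{i,w_{<i}}(p)$ for every output wire.
- If $g$ is last, the claim is $1$ for every input wire, and $P_{k-1}(w_{<k-1})$ for every output wire.

All claims are computable in polynomial time. The *honest label* $p_g$ is $P_{i+1}(w_{<i},\cdot)$ for an inner gate and $0$ for a last gate.

Let $\mathrm{in}(g,p)$ and $\mathrm{out}(g,p)$ be the fractions of input and output wires, respectively, on which the claim equals the true value. Note that $\mathrm{out}(g,p)\in\{0,1\}$. Put $\kappa_g:=1$ for last gates and $\kappa_g:=-3/Q$ for inner gates. Then
$$\sum_g\kappa_g\ge G\Big(\frac1k-\frac3Q\Big)\ge\frac G{2k}.\tag{1}$$

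**Claim 5.2.** *If $z\in L$, every claim of an honest label is true. If $z\notin L$, then $\mathrm{in}(g,p)-\mathrm{out}(g,p)+\kappa_g\le0$ for all $g$ and $p$.*

*Proof.* The first statement follows from Lemma 4.1. Suppose $z\notin L$. At a last gate, $\mathrm{in}=0$ and $\mathrm{out}=1$, so the inequality holds. At an inner gate, it is immediate if $\mathrm{out}=1$. If $\mathrm{out}=0$, then $p\ne p_g$. These two polynomials agree on at most three points, so $\mathrm{in}\le3/Q$. ◇

### 5.2 The Items

Let $\theta:=1/(4kQ)$. There are three kinds of items, each with a weight $\nu$.

| Item | Range | Weight |
|---|---|---|
| $\mathrm{lab}(g,p)$ | gates $g$, labels $p\in\Sigma$ | $1-\theta$ |
| $\mathrm{idle}(g,j)$ | gates $g$, indices $j\in\Sigma\setminus\{0\}$ | $\theta$ |
| $\mathrm{wire}(\omega,a,b)$ | wires $\omega$, $a\in\mathbb F$, $b\in\{0,1\}$ | $\theta/(2Q^2)$ |

The heavy label items force a useful total string to name a gate and a label. The idle items let us cover the dishonest labels without touching any wire.

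The total weight is
$$\Lambda:=G\sigma(1-\theta)+G(\sigma-1)\theta+G\theta=G\sigma,$$
which is a power of two. The distribution $\mu:=\nu/\Lambda$ can be sampled exactly in polynomial time as follows. Choose a gate $g$ and $j\in\Sigma$ uniformly. With probability $1-\theta$, output $\mathrm{lab}(g,j)$. Otherwise, output $\mathrm{idle}(g,j)$ if $j\ne0$, and a uniformly random item on an input wire of $g$ if $j=0$.

Write $[\cdot]$ for the indicator of a condition, and define
$$\begin{aligned}A(g,p):={}&\{\mathrm{wire}(\omega,a,[c_{g,p}(\omega)=a]):\omega\text{ an input wire of }g,\ a\in\mathbb F\}\\ {}\cup{}&\{\mathrm{wire}(\omega,a,[c_{g,p}(\omega)\ne a]):\omega\text{ an output wire of }g,\ a\in\mathbb F\}.\end{aligned}$$
This set has $2Q^2$ items and weight $\theta$. A *tile* is a set of one of the forms
$$\{\mathrm{lab}(g,p)\}\cup A(g,p)\qquad\text{or}\qquad\{\mathrm{lab}(g,p),\mathrm{idle}(g,j)\}.$$
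Every tile has weight $1$.

We now encode items as partial strings. The *type* of $\mathrm{wire}((i,w,w'),a,b)$ is $(i,w_i,w'_i,a,b)$. There are $2kQ^3$ types, and a wire item is determined by its type together with $(w_j)_{j\ne i}$.

A string of length $N_0=\mathrm{poly}(n)$ is divided into binary fields: a *level*, $k$ *location* fields, a *label*, an *index*, a *mode* bit, and one *flag* bit for each type. Each item fixes the following fields and has stars elsewhere.

- $\mathrm{lab}(g,p)$, where $g=(i,w)$, sets the level to $i$, the location to $w$, and the label to $p$. It sets to $0$ the flag of every type that does not occur in $A(g,p)$.
- $\mathrm{idle}((i,w),j)$ sets the level to $i$, the location to $w$, the index to $j$, and the mode to $0$.
- $\mathrm{wire}((i,w,w'),a,b)$ sets the $j$-th location field to $w_j$ for every $j\ne i$. It sets the mode and the flag of its own type to $1$.

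Call a set of items *consistent* if some total string is consistent with all of them.

**Claim 5.3.** *Every tile is consistent. Every consistent set either is contained in a tile or has weight at most $1/2$.*

*Proof.* All the items of a tile at $g$ agree with $g$ on the level and location fields that they fix. They do not conflict on the mode or the flags, and any other field is fixed by at most one of them. Hence the tile is consistent.

Let $S$ be a consistent set containing $\mathrm{lab}(g,p)$. It contains no other label item. If it contains an idle item, that item belongs to $g$ and is unique, and the mode bit excludes all wire items. Otherwise, consider any wire item $e\in S$. Its flag is not set to $0$ by $\mathrm{lab}(g,p)$, so some $e'\in A(g,p)$ has the same type. The items $e$ and $e'$ fix the same location fields, and both agree there with $g$. Therefore $e=e'$. In both cases $S$ is contained in a tile.

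A consistent set without a label item has at most one idle item and at most one wire item of each type. Its weight is at most $\theta+2kQ^3\cdot\theta/(2Q^2)\le1/2$. ◇

### 5.3 Perturbing the Weights

**Lemma 5.4.** *Let $\rho:=\theta/(2k\sigma)$ and $\Delta:=\rho^2/(4Q^2)$. If $z\notin L$, there is a function $\zeta$ from items to $[1/2,3/2]$ such that*

1. *$\sum_{e\in S}\mu(e)\zeta(e)\le1/\Lambda$ for every consistent set $S$, and*
2. *$\mathbb E_{e\sim\mu}[\ln\zeta(e)]\ge\Delta$.*

*Proof.* Define
$$\varphi(\mathrm{lab}(g,p)):=\kappa_g,\qquad\varphi(\mathrm{idle}(g,j)):=-\kappa_g,\qquad\varphi(\mathrm{wire}(\omega,a,b)):=[a=t(\omega)]\cdot\frac{2b-1}{2Q}.$$
Consider the sum of $\varphi$ over $A(g,p)$. An input wire contributes $1/(2Q)$ if its claim is true and $-1/(2Q)$ otherwise. For an output wire the signs are reversed. The sum is therefore $\mathrm{in}(g,p)-\mathrm{out}(g,p)$. By Claim 5.2, $\varphi$ sums to at most $0$ on a tile of the first form. It sums to $0$ on a tile of the second form.

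Now sum $\varphi$ over all items. The wire items cancel in pairs, and each gate has one more label item than idle items. By Eq. (1), $\sum_e\varphi(e)\ge G/(2k)$.

Let $\psi(e):=\theta\varphi(e)/\nu(e)$. Then $|\psi(e)|\le Q$, and
$$\mathbb E_\mu[\psi]=\frac\theta\Lambda\sum_e\varphi(e)\ge\rho.$$
Put $\gamma:=\rho/(2Q^2)$ and $\zeta:=1+\gamma\psi$, so that $\zeta$ takes values in $[1/2,3/2]$.

On a tile, $\sum\nu\zeta=1+\gamma\theta\sum\varphi\le1$. The same bound holds on subsets of tiles because $\zeta>0$, and on sets of weight at most $1/2$ because $\zeta\le3/2$. Claim 5.3 now gives the first property. For the second, we use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ to obtain
$$\mathbb E_\mu[\ln\zeta]\ge\gamma\rho-\gamma^2Q^2=\Delta.\qquad\square$$

*Proof of Theorem 5.1.* Since $1/\Delta$ and $N_0$ are polynomially bounded, we can choose a polynomial $T=T(n)$ with
$$\Delta^2T\ge n\qquad\text{and}\qquad\Delta T/2\ge n^2+(TN_0)^{1-\epsilon}.$$
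The reduction samples $e_1,\dots,e_T\sim\mu$ independently. It outputs their concatenation $X$, of length $N=TN_0$, and the parameter $s:=T\log\Lambda+n^2$.

Suppose $z\in L$. To each of the $\Lambda$ pairs $(g,p)$ assign a tile: take $\{\mathrm{lab}(g,p)\}\cup A(g,p)$ if $p=p_g$, and $\{\mathrm{lab}(g,p),\mathrm{idle}(g,p-p_g)\}$ otherwise. These tiles cover all label items and idle items. They also cover each item $\mathrm{wire}(\omega,a,b)$, because honest claims are true. If $b=[t(\omega)=a]$, the item is covered at the gate with input wire $\omega$. Otherwise it is covered at the gate with output wire $\omega$.

Consider a program that stores $z$ and, for each $e_j$, a pair $(g,p)$ whose tile contains $e_j$. For each stored pair, it computes $p_g$ in polynomial space and prints a string consistent with the tile. Its output is consistent with $X$, and its size is $T\log\Lambda+O(n)\le s$.

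Suppose $z\notin L$. Let $\mathcal T$ be the event that $\prod_j\zeta(e_j)\ge\exp(\Delta T/2)$. Since $|\ln\zeta|\le1$, Lemma 5.4 and Hoeffding's inequality give $\Pr[\neg\mathcal T]\le\exp(-\Delta^2T/8)$. For any fixed $y\in\{0,1\}^N$, applying the first property of Lemma 5.4 to each block of $y$ gives
$$\mathbb E\Big[[y\text{ is consistent with }X]\cdot\prod_j\zeta(e_j)\Big]\le\Lambda^{-T}.$$
By Markov's inequality, the probability that $\mathcal T$ occurs and $y$ is consistent with $X$ is at most $\Lambda^{-T}\exp(-\Delta T/2)$. A union bound over programs yields
$$\Pr\big[\mathrm K^*(X)\le T\log\Lambda+\Delta T/2\big]\le\exp(-\Delta^2T/8)+2^{1+\Delta T/2}\exp(-\Delta T/2)=o(1).$$
By the choice of $T$, the threshold on the left is at least $s+N^{1-\epsilon}$. We used only the number of short programs, so the bound holds relative to any fixed oracle. □

## 6 NEXP-Hardness of Learning Programs

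In this section we construct the reduction of Theorem 1.1. Fix $L\in\mathsf{NEXP}$ and its game from Lemma 4.2. Let $k=\mathrm{poly}(n)$ be a power of two that exceeds $n$ and the length of the questions. Set
$$m:=k^2,\qquad\eta:=2^{-7}k^{-5},\qquad r:=\lceil c^{-1}\log(1/\eta)\rceil.$$

There are $km$ *sites*, divided into $k$ groups of $m$ sites each. Let $D_0$ be the disjoint union of one copy of $[2]^r$ for each site. For $j\in[k]$, define $D_j$ in the same way, except that each site of group $j$ receives a copy of $[7]^r$. The reduction makes the following independent choices.

1. For each site $\tau$, it samples questions $(u_\tau,v_\tau)$ of the $r$-fold repeated game. Let $\pi_\tau\colon[7]^r\to[2]^r$ be their projection.
2. For each $i\in[k]$, it picks $f_i\in\mathbb F_2^{D_0}$ uniformly. For each $j\in[k]$, it picks $g_j\in\mathbb F_2^{D_j}$ uniformly.
3. For each $(i,j)\in[k]^2$, it picks $\xi_{ij}\in\mathbb F_2^{D_j}$, whose entries are independently $1$ with probability $\eta$.
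4. For each $(i,j)\in[k]^2$, it picks a uniform bit $d_{ij}(\tau)$ for every site $\tau$. Let $\bar d_{ij}\in\mathbb F_2^{D_j}$ equal $d_{ij}(\tau)$ throughout the copy belonging to $\tau$.

Let $q_j$ list $v_\tau$ for the sites in group $j$, and $u_\tau$ for all other sites. Let $\Pi_j\colon D_j\to D_0$ act as $\pi_\tau$ on each site $\tau$ of group $j$, and as the identity elsewhere. The sample $E$ consists of the $m$ examples
$$x_{ij}:=\big(z,\ i,\ j,\ q_j,\ f_i\circ\Pi_j+g_j+\xi_{ij}+\bar d_{ij}\big),\qquad b_{ij}:=\sum_\tau d_{ij}(\tau),$$
with sums taken modulo $2$. Since $r=O(\log k)$, we have $\ell\le N\le k^C$ for an absolute constant $C$.

**Lemma 6.1.** *If $z\in L$, then $\mathrm K(E)\le2k+O(1)$ with probability at least $0.99$.*

*Proof.* Fix a perfect strategy that is computable from $z$, for example the lexicographically first one. Its answers to $q_j$ form a set $S_j\subseteq D_j$ with one point in each site. Its answers to all the questions $u_\tau$ form a set $S_0\subseteq D_0$, and $\Pi_j$ maps $S_j$ bijectively onto $S_0$.

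With probability at least $1-m\cdot km\cdot\eta>0.99$, every $\xi_{ij}$ vanishes on $S_j$. In that case, summing the last component of $x_{ij}$ over $S_j$ gives
$$\sum_{a\in S_0}f_i(a)+\sum_{a\in S_j}g_j(a)+b_{ij}.$$
The program stores the first sum for each $i$ and the second sum for each $j$, which takes $2k$ bits. On input $x_{ij}$, it computes $S_j$ from $(z,j,q_j)$ and recovers $b_{ij}$. □

**Lemma 6.2.** *If $z\notin L$, then for every $h\colon\{0,1\}^\ell\to\{0,1\}$ and every nonempty $J\subseteq[k]^2$,*
$$\Big|\mathbb E\prod_{(i,j)\in J}(-1)^{h(x_{ij})+b_{ij}}\Big|\le2^{-m}.$$

*Proof.* Choose $(i,j)\in J$. Let $u$ and $v$ be the tuples of questions of group $j$. They form one question pair of the $rm$-fold repeated game. Fix all random choices other than $u,v,f_i,g_j,\xi_{ij}$ and $d_{ij}$. It suffices to bound the resulting conditional expectation, which we call $\mathcal B$.

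The factors indexed by $(i',j')$ with $j'\ne j$ depend only on $(u,f_i)$. Write their product as $F_u(f_i)$. The factors indexed by $(i',j)$ with $i'\ne i$ depend only on $(u,v,g_j)$. Write their product as $G_{u,v}(g_j)$. Finally, let $H_v(y):=(-1)^{h(z,i,j,q_j,y)}$, which does not depend on $u$. All three functions take values in $\{\pm1\}$, and
$$\mathcal B=\mathbb E\big[F_u(f_i)\,G_{u,v}(g_j)\,H_v(f_i\circ\Pi_j+g_j+\xi_{ij}+\bar d_{ij})\,(-1)^{b_{ij}}\big].$$

For $\beta\subseteq D_j$, let $\beta_\tau$ be its part in site $\tau$, and call $\beta$ *odd* if every $|\beta_\tau|$ is odd. Let $\Pi\beta\subseteq D_0$ be the set of points with an odd number of $\Pi_j$-preimages in $\beta$. Expand $H_v$ in the Fourier basis. Averaging over $d_{ij}$ removes every $\beta$ that is not odd, so
$$\mathcal B=\mathbb E_{u,v}\sum_{\beta\text{ odd}}\widehat H_v(\beta)\,\widehat G_{u,v}(\beta)\,\widehat F_u(\Pi\beta)\,(1-2\eta)^{|\beta|}.$$
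Apply the Cauchy–Schwarz inequality and Parseval's identity for $G_{u,v}$. Then use $(1-2\eta)^{2x}\le1/(4\eta x)$ at each site of group $j$. This gives
$$\mathcal B^2\le(4\eta)^{-m}\cdot\mathbb E_{u,v}\sum_{\beta\text{ odd}}\widehat H_v(\beta)^2\,\widehat F_u(\Pi\beta)^2\prod_{\tau\text{ in group }j}\frac1{|\beta_\tau|}.\tag{2}$$

Consider the following strategy for the $rm$-fold game. The prover who sees $v$ samples $\beta$ with probability $\widehat H_v(\beta)^2$. The prover who sees $u$ samples $\beta'$ with probability $\widehat F_u(\beta')^2$. At each site $\tau$ of group $j$, they answer with uniform elements of $\beta_\tau$ and $\beta'_\tau$, respectively, or arbitrarily if the set is empty.

Suppose that $\beta$ is odd and $\beta'=\Pi\beta$. Then each $\beta'_\tau$ is nonempty, and each of its elements has a preimage in $\beta_\tau$. Hence the provers win with probability at least $\prod_\tau1/|\beta_\tau|$, where the product is over group $j$. The expectation in Eq. (2) is therefore at most the value of the game, which is at most $2^{-crm}\le\eta^m$. It follows that $\mathcal B^2\le4^{-m}$. □

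*Proof of the hardness part of Theorem 1.1.* The Yes case is Lemma 6.1. Let $z\notin L$, and fix a program. Extend it to a total Boolean function $h$, which cannot increase its number of errors. By Lemma 6.2 and Fourier inversion, the error vector $(h(x_{ij})+b_{ij})_{ij}$ takes each value in $\mathbb F_2^m$ with probability at most $2^{1-m}$. So the program makes at most $\delta m$ errors with probability at most $2^{1-(1-\mathrm H_2(\delta))m}$. A union bound over programs of size at most $(1-\mathrm H_2(\delta))m-9$ shows that the No case holds with probability at least $1-2^{-7}$.

Finally, let $s:=2k+O(1)$ be the bound of Lemma 6.1, and let $\alpha:=1/(2C)$. Then $\ell^\alpha s+\log^2N=O(k^{3/2})=o(m)$, so we have a reduction to $\mathrm{Learn}[\ell^\alpha]$. □

## 7 Upper Bounds

In both Theorem 1.1 and Theorem 1.2, we have shown that the first statement implies the third. The third clearly implies the second. The next two lemmas show that the second implies the first, which completes both proofs.

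Let $p=\mathrm{poly}(n)$ bound the running time of the reduction. A subscript $r\in\{0,1\}^p$ marks its output on input $z$ with random string $r$. By honesty, $\lambda(N)=\omega(\log n)$ on these outputs.

**Lemma 7.1.** *If a decidable language $L$ reduces to distinguishing $\mathrm K(E)\le s$ from $\mathrm K(E)>s+\lambda(N)$, where $\lambda(N)=\omega(\log N)$, then $L\in\mathsf{NEXP}$.*

*Proof.* A *cover* for $z$ consists of a list of $2^{s+1}$ Boolean functions on $\{0,1\}^{\le p}$ for each $s\le p$, with the following property: for at least half of the strings $r$, some function in the list for $s_r$ is consistent with $E_r$. A cover can be guessed and checked in exponential time. Every $z\in L$ has a cover, formed by total extensions of the programs of size at most $s$.

Suppose that infinitely many $z\notin L$ have covers. For a length $n$ at which this happens, take the first such $z$ and its first cover. Both are computable from $n$, since $L$ is decidable. Hence $\mathrm K(E_r)\le s_r+O(\log n)$ for at least half of the strings $r$. For large $n$, this contradicts soundness. Thus $L$ differs on only finitely many inputs from a language in $\mathsf{NEXP}$. □

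We state the second upper bound in a form that also covers lossy compression.

**Lemma 7.2.** *Let "$y$ solves $I$" be a polynomial-time decidable relation with $|y|\le|I|$, and let $\mathrm C(I):=\min\{\mathrm K(y):y\text{ solves }I\}$. Suppose that a decidable language $L$ reduces to distinguishing $\mathrm C(I)\le s$ from $\mathrm C(I)>s+\lambda(|I|)$, where $\lambda(N)=\omega(\log N)$. Then $L\in\mathsf{PSPACE}$. This holds even if the reduction has error $0.35$.*

*Proof.* Let $W:=100(p+1)$. Consider the following covering program, with nonnegative variables $q_y$ for $y\in\{0,1\}^{\le p}$ and $u_r$ for $r\in\{0,1\}^p$:
$$\text{minimize }\ \frac1W\sum_yq_y+2^{-p}\sum_ru_r\qquad\text{subject to }\ u_r+2^{s_r}\!\!\sum_{y\text{ solves }I_r}\!\!q_y\ge1\ \text{ for all }r.$$

Suppose $z\in L$. Set $q_y:=2^{-\mathrm K(y)}$ if $\mathrm K(y)\le p$, and $q_y:=0$ otherwise. Then $\sum_yq_y\le p+1$. Set $u_r:=0$ if $(I_r,s_r)$ is a Yes instance, and $u_r:=1$ otherwise. This solution is feasible and has value at most $0.36$.

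Now suppose that the optimum for some $z$ is at most $0.4$, and fix an optimal solution. Then $\sum_yq_y\le W$, and by Markov's inequality $u_r\le0.8$ for at least half of the strings $r$. For each such $r$, a string drawn with probability proportional to $q_y$ solves $I_r$ with probability at least $2^{-s_r}/(5W)$. In a sequence of independent draws, the first $5W(p+1)2^{s_r}$ terms therefore include a solution of $I_r$, except with probability $\exp(-p-1)$. By a union bound over $r$, there is a sequence of length $5W(p+1)2^p$ with the following property:

> For at least half of the strings $r$, one of the first $5W(p+1)2^{s_r}$ terms solves $I_r$.

The existence of such a sequence is decidable. Suppose that one exists for infinitely many $z\notin L$. As in Lemma 7.1, the first such $z$ of length $n$ and its first such sequence are computable from $n$. Then $\mathrm C(I_r)\le s_r+O(\log n)$ for at least half of the strings $r$, which contradicts soundness for large $n$.

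Hence the optimum exceeds $0.4$ for all but finitely many $z\notin L$. Lemma 4.3 distinguishes this case from an optimum of at most $0.36$. □

*Proof of Corollary 1.3.* (1) The problem asks, given $(X,1^t,1^s)$, whether some QBF-oracle program of size at most $s$ prints a string consistent with $X$ in time $t$. It is in $\mathsf{PSPACE}$ by exhaustive search. With the oracle, the program of Theorem 5.1 computes the honest labels in polynomial time, and soundness holds relative to the oracle.

(2) Exhaustive search places the problem in $\mathsf{EXP}$. For $L\in\mathsf{EXP}$, use the exponential-time strategy of Lemma 4.2 in Lemma 6.1. Take the polynomial $k$ large enough that the resulting program runs in time $2^k$. Then $\mathrm{Kt}(E)\le3k+O(1)$ in the Yes case, whereas $\mathrm{Kt}(E)\ge\mathrm K(E)>m-9$ in the No case.

(3) The upper bound is Lemma 7.2. For hardness, we fill the stars with random bits, as in [Hir22, Theorem 8.7], and add repetition. Take $X$ from Theorem 5.1 with $\epsilon=0.1$, and let $a<N$ be its number of stars. Let $R:=8N^3$. Form $x$ by replacing each bit of $X$ with $R$ copies of that bit, and each star with $R$ independent uniform bits. Define $\delta$ by $\delta|x|=aR/2+R/8$.

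For a fixed string $y'$, the distance between $y'$ and $x$ on the star blocks is within $R/8$ of $aR/2$, except with probability $2\exp(-N^2/4)$. With probability $1-o(1)$, this holds for all $y'$ with $\mathrm K(y')\le2N$. Assume that it does.

Repeating each bit of an optimal completion of $X$ shows that $\mathrm K_\delta(x)\le\mathrm K^*(X)+O(1)\le2N$. Conversely, an optimal string for $\mathrm K_\delta(x)$ has at most $R/4$ errors outside the star blocks, so its blockwise majority is consistent with $X$. Hence $\mathrm K_\delta(x)=\mathrm K^*(X)\pm O(1)$. The resulting gap of $N^{0.9}-O(1)$ is much larger than $|x|^{1/5}=O(N^{0.8})$.

(4) Compose the assumed reduction with that of Theorem 1.1. The composition is honest and has error at most $1/3+0.01<0.35$, so Lemma 7.2 applies. □

## A Large Approximation Factors and Statistical Zero Knowledge

Applebaum, Barak, and Xiao [ABX08] connected learning with a large gap to $\mathsf{SZK}$. Hirahara and Nanashima [HN26] identified a threshold at a factor linear in the advice needed to sample an example. In our setting, these ideas give an exact characterization.

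**Proposition A.1.** *Let $g$ be a polynomial with $g(\ell)\ge400\ell$. A decidable language $L$ reduces to $\mathrm{Learn}[g]$ if and only if $L\in\mathsf{SZK}$.*

*Proof.* Let $L\in\mathsf{SZK}$. By [SV03], we can compute from $z$ samplers for distributions $\mathcal D_0$ and $\mathcal D_1$ whose statistical distance is at least $1-2^{-n}$ if $z\in L$, and at most $2^{-n}$ otherwise. Output $m$ independent examples $((z,y),b)$, where $b$ is uniform and $y\sim\mathcal D_b$.

If $z\in L$, the maximum-likelihood rule is a program of size $s=O(1)$ that fits all the examples with high probability. If $z\notin L$, the sample is within distance $m2^{-n}$ of one whose labels are uniform and independent of the inputs. Counting programs then gives $\mathrm K_{0.49}(E)=\Omega(m)$ with high probability. A large enough polynomial $m$ gives the reduction.

Conversely, suppose that $L$ reduces to $\mathrm{Learn}[g]$. Run the reduction to obtain $(E,s)$. Choose $t\in\{0,\dots,100(s+1)-1\}$ uniformly, and draw $t+1$ independent uniform examples $(x_i,b_i)$ from $E$. Let
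$$V:=(s,t,x_1,b_1,\dots,x_t,b_t,x_{t+1})\qquad\text{and}\qquad B:=b_{t+1}.$$

Suppose $z\in L$. Let $Z$ be the first program of size at most $s$ consistent with $E$, or $\bot$ if there is none. Then $\mathrm H(B\mid V,Z)\le1/3$. Given $s$, the variable $Z$ has entropy at most $s+1$. The chain rule, averaged over $t$, gives $\mathrm I(B;Z\mid V)\le1/100$. Hence $\mathrm H(B\mid V)\le0.35$.

Next, suppose that for infinitely many $z\notin L$, the best predictor of $B$ from $V$ has error at most $0.3$. This condition is decidable, so the first such $z$ of length $n$, and its predictor, are computable from $n$. Hard-wiring $s$, $t$ and the first $t$ examples gives a program of size
$$t(\ell+1)+O(\log n)\le400s\ell+\log^2N.$$
Whenever $(E,s)$ is a No instance, this program errs on more than a $0.49$ fraction of $E$. The predictor therefore has error at least $\frac23\cdot0.49>0.3$, a contradiction. Since $\mathrm H_2(x)\ge2\min\{x,1-x\}$, we conclude that $\mathrm H(B\mid V)\ge0.6$ for all but finitely many $z\notin L$.

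The pair $(V,B)$ can be sampled in polynomial time with exponentially small error, which changes these entropies by $o(1)$. Compare two distributions: twenty independent copies of $V$ together with ten uniform bits, and twenty independent copies of $(V,B)$. The entropy of the first minus that of the second is greater than $1$ if $z\in L$, and less than $-1$ otherwise. This is an instance of Entropy Difference, which is in $\mathsf{SZK}$ [GV99]. □
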